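# Trimmed Incoherence: Sharp Conditions for Accumulated Sketches in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) can be accelerated by a sketch that sums $m$ signed sub-sampling matrices with $d$ columns. Chen and Yang (2021) proved that this sketch is accurate with probability $1-\rho$ once $d\gtrsim d_\delta\log^2(n/\rho)$ and $md\gtrsim M\log^3(n/\rho)$. Here $d_\delta$ is the statistical dimension, and the incoherence $M$ is a maximum over all data points.

We prove their error bound, for the same algorithm and in a stronger norm, under weaker conditions. The projection dimension is linear in the statistical dimension. The maximum defining $M$ may omit a set of outliers, even if these contaminate most columns of the sketch. The factor $\log^3(n/\rho)$ is replaced by a scale-dependent logarithm, which we show is optimal in the worst case.

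We also show that, on every instance, the trimmed incoherence is necessary for the one-sided spectral bound used in sketching analyses. The gain can be polynomial. For every $\epsilon>0$ there are bounded kernels on which our theorem needs $md=O(n^{\epsilon})$, while K-satisfiability, the property behind the earlier theorem, fails unless $md\ge n^{1-\epsilon}$.

## 1 Introduction

Kernel ridge regression is a standard nonparametric estimator, but its exact computation involves an $n\times n$ kernel matrix $K$. Sketching restricts the coefficients to the range of a random matrix $S\in\mathbb R^{n\times d}$. The number of columns of $S$ determines the size of the linear system. The number of nonzero entries determines how much of $K$ must be evaluated.

The two classical sketches each economize on one of these. A Gaussian sketch needs only a constant multiple of the statistical dimension in columns, but it reads all of $K$ (Yang et al., 2017). The Nyström method reads few columns of $K$, but its usual guarantees require $d$ to exceed the largest ratio of a leverage score to its sampling probability, times a logarithm (Bach, 2013; Alaoui and Mahoney, 2015; Rudi et al., 2015).

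Chen and Yang (2021) connect the two by adding $m$ sub-sampling matrices. In their theorem the largest ratio constrains only the density $md$. The extended version of their paper treats general matrix products, again with a worst-case ratio and polylogarithmic factors.

Sparse embeddings have since become much better understood. Chenakkod et al. (2024) obtain linear dimension with polylogarithmic sparsity, including for embeddings guided by leverage scores. Heidary (2026) proves the Nelson–Nguyen conjecture for SparseStack. Camaño et al. (2025), Tropp (2026) and Beretta et al. (2026) study the weaker requirement of injectivity. SparseStack has a nonzero entry for every data point, so in KRR it still reads all of $K$.

This progress suggests improving the logarithms in the two-sided embedding estimate of Chen and Yang. We show that no such improvement can reach the density that KRR needs. A few points of high leverage can destroy a two-sided embedding while leaving the estimator accurate. We therefore analyze the range of the sketch directly.

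The proof draws on three earlier ideas. Representing signs by raising and lowering operators, with a bound additive in dimension and degree, comes from Heidary (2026). Our Lemma 1 is a version for sampled vectors whose columns are coupled by a projection. Correcting a residual over several spectral levels is familiar from Monte Carlo approximation (Krieg, 2019). There each level receives fresh samples, whereas we reuse one sketch. Finally, the principle that lower spectral bounds tolerate heavy tails appears in Koltchinskii and Mendelson (2015).

### 1.1 Our contributions

Theorem 1 gives sufficient conditions on $d$ and $m$ for every kernel matrix and every sampling distribution. They involve a *trimmed incoherence* and contain no factor $\log n$. At a density larger by at most one logarithm, the guarantee holds for all responses at once, and the in-sample error bound of Chen and Yang improves by a factor $\delta/\lambda$.

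Two converses follow. Theorem 2 shows that the trimmed incoherence is necessary for injectivity on each individual instance. Theorem 3 shows that the logarithm in our density condition has the right form for the regression error itself, in the worst case over instances with given profiles.

### 1.2 Paper outline

Section 2 fixes notation and recalls the earlier theorem. Section 3 states our results, and Section 4 evaluates them on examples. Section 5 lists what remains open. The theorems are proved in the appendix.

## 2 Preliminaries and notations

We write $|v|$ for the Euclidean norm, $\|Q\|$ for the operator norm, $\|v\|_Q^2=v^TQv$, and $Q+t$ for $Q+tI$. The symbol $\lesssim$ hides a universal constant.

### 2.1 Kernel ridge regression

Let $\mathcal K$ be a positive semidefinite kernel with Hilbert space $\mathbb H$. Given inputs $x_1,\dots,x_n$ and responses $Y\in\mathbb R^n$, the KRR estimator $\hat f_n$ minimizes
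$$\frac1n\sum_{i=1}^n(Y_i-f(x_i))^2+\lambda\|f\|_{\mathbb H}^2. \tag{1}$$
We use the averaged norm $\|f\|_n^2=\frac1n\sum_i f(x_i)^2$. With $K_{ij}=\mathcal K(x_i,x_j)$ and $K\neq0$, put
$$A=K/n,\qquad \phi_i=A^{1/2}e_i,\qquad H_t=A(A+t)^{-1}.$$
The leverage scores and the statistical dimension at scale $t>0$ are
$$\ell_i(t)=(H_t)_{ii}=\phi_i^T(A+t)^{-1}\phi_i,\qquad D(t)=\sum_i\ell_i(t).$$
Each $\ell_i(t)$ is nonincreasing in $t$, and each $t\ell_i(t)$ is nondecreasing.

### 2.2 Sketching methods

**Definition 2.1 (Accumulated sketch; Chen and Yang, 2021).** *Let $P=(p_i)$ be a distribution on $[n]$ with positive entries. The sketch $S\in\mathbb R^{n\times d}$ has columns*
$$\frac1{\sqrt{md}}\sum_{l=1}^m \frac{r_{jl}}{\sqrt{p_{J_{jl}}}}\,e_{J_{jl}},\qquad j\in[d],$$
*where the indices $J_{jl}\sim P$ and the uniform signs $r_{jl}$ are all independent.*

The sketched estimator $\hat f_S$ minimizes (1) over the functions $\sum_i\alpha_i\mathcal K(\cdot,x_i)$ with $\alpha\in\operatorname{range}(S)$.

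Fix $\delta>0$. Let $U_1$ contain the $d_\delta$ eigenvectors of $A$ with eigenvalue above $\delta$. Let $U_2,\Sigma_2$ contain the other eigenvectors and eigenvalues. The sketch is *K-satisfiable* with constant $c$ if
$$\|U_1^TSS^TU_1-I\|\le\tfrac12,\qquad \|S^TU_2\Sigma_2^{1/2}\|\le c\sqrt\delta .$$
Theorem 2 of Chen and Yang (2021) establishes this with probability $1-\rho$ when
$$d\gtrsim d_\delta\log^2(n/\rho),\qquad md\gtrsim M\log^3(n/\rho). \tag{2}$$
Their incoherence $M$ treats the contributions of $U_1$ and $U_2$ to the leverage scores separately, so that $M\le\max_i\ell_i(\delta)/p_i\le2M$. Under their kernel assumptions $D(\delta)\asymp d_\delta$. For $\delta<\lambda$, their Theorem 1, adapted from Liu et al. (2018), then bounds $\|\hat f_S-\hat f_n\|_n^2$ at the order
$$\delta+\frac{d_\delta\,\delta}{n\lambda}. \tag{3}$$

We also use a one-sided property. For $\kappa\in(0,1]$, call $S$ *$\kappa$-injective* if
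$$A^{1/2}SS^TA^{1/2}+\delta\succeq\kappa(A+\delta).$$
K-satisfiability gives $|S^TA^{1/2}v|^2\ge\frac14v^TAv-(c^2+\frac14)\delta|v|^2$, so it implies injectivity with $\kappa=1/(4c^2+4)$.

## 3 Sharp conditions for accumulated sketches

### 3.1 Introduction to trimmed incoherence

A set of points may be ignored if the remaining points retain a fixed share of the regularized energy in every direction.

**Definition 3.1 (Trimmed incoherence).** *For $\kappa\in(0,1]$, a set $B\subset[n]$ is $\kappa$-dispensable at scale $\delta$ if*
$$P(B)\le\tfrac12,\qquad \sum_{i\notin B}\phi_i\phi_i^T+\delta\succeq\kappa(A+\delta).$$
*For such a set and $\rho\in(0,1/2]$, define*
$$M_B(t)=\max_{i\notin B}\frac{\ell_i(t)}{p_i},\qquad 
\Lambda_B=\sup_{t\ge\delta}\;M_B(t)\,\log\frac{\min\{t/\delta,\;1+D(t)\}}{\rho}.$$

The matrix condition says that the principal submatrix of $H_\delta$ indexed by $B$ has norm at most $1-\kappa$. The empty set is always $1$-dispensable. By monotonicity,
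$$M_B(\delta)\log\frac1\rho\;\le\;\Lambda_B\;\le\; M_B(\delta)\log\frac{1+D(\delta)}\rho\;\le\;2M\log\frac{1+n}{\rho}. \tag{4}$$
The set $B$ appears only in the analysis. The algorithm continues to sample its points and add them into the columns.

### 3.2 Error analysis of randomized KRR

We measure the error against
$$\mathcal E=\frac{\lambda\delta}{n}\,Y^TH_\delta(A+\lambda)^{-2}Y .$$

**Theorem 1 (Conditions on $d$ and $m$).** *There is a universal constant $C$ with the following property. Let $K$ and $P$ be arbitrary, let $\delta>0$ and $\rho\in(0,1/2]$, and let $B$ be $\kappa$-dispensable at scale $\delta$. Suppose that*
$$d\ge\frac C\kappa\Big(D(\delta)+\log^2\frac1\rho\Big),\qquad md\ge\frac C\kappa\,\Lambda_B. \tag{5}$$

*(a) For each fixed $Y$ and $\lambda\ge\delta$, with probability at least $1-\rho$,*
$$\|\hat f_S-\hat f_n\|_n^2+\lambda\|\hat f_S-\hat f_n\|_{\mathbb H}^2\le(8/\kappa)^2\,\mathcal E. \tag{6}$$

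*(b) Suppose also that $md\ge(C/\kappa)M_B(\delta)\log((1+D(\delta))/\rho)$. Then, with probability at least $1-\rho$, the sketch is $(\kappa/320)$-injective, and both (6) and*
$$\|\hat f_S-\hat f_n\|_n^2\le(8/\kappa)^4\,\frac\delta\lambda\,\mathcal E \tag{7}$$
*hold simultaneously for all $Y$ and all $\lambda\ge\delta$.*

**Remark.** To compare with (3), let $Y_i=f^*(x_i)+\varepsilon_i$ with $f^*\in\mathbb H$. Assume that $\varepsilon$ is independent of $S$ and that $\mathbb Ee^{u^T\varepsilon}\le e^{\sigma^2|u|^2/2}$ for all $u$. We can write $Y/\sqrt n=A^{1/2}w^*+\varepsilon/\sqrt n$ with $|w^*|\le\|f^*\|_{\mathbb H}$.

For $Q\succeq0$ and $s>0$, Hsu et al. (2012) show that
$$\varepsilon^TQ\varepsilon\le\sigma^2\big(\operatorname{tr}Q+2\sqrt{s\operatorname{tr}Q^2}+2s\|Q\|\big)$$
with probability at least $1-e^{-s}$. Taking $Q=H_\delta$ and using $\|A(A+\lambda)^{-2}\|\le1/(4\lambda)$ gives, with probability at least $1-\rho$,
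$$\mathcal E\le\frac\delta2\|f^*\|_{\mathbb H}^2+\frac{2\sigma^2\delta}{n\lambda}\Big(2D(\delta)+3\log\frac1\rho\Big).$$
Thus (6) yields the rate (3) in a stronger norm, and (7) improves it by the factor $\delta/\lambda$. In the setting of Chen and Yang, (4) shows that (2) implies the hypotheses of both parts, up to constants, already with $B=\emptyset$.

### 3.3 Necessity of the conditions

If a sketch is injective, then the points too incoherent for its density must be dispensable.

**Theorem 2 (Necessity on every instance).** *Let $K,P,\delta,m,d$ be arbitrary with $md\ge D(\delta)$. If $S$ is $\kappa$-injective with probability at least $1/2$, then there is a $(\kappa/64)$-dispensable set $B$ such that*
$$md\ge\frac{\kappa}{256}\,M_B(\delta).$$

**Remark.** Suppose $d$ satisfies (5). Theorems 1(b) and 2 then identify the density needed for injectivity as $\min_BM_B(\delta)$, up to one logarithm and constant-factor changes in $\kappa$. The untrimmed incoherence has no such converse, as Section 4.1 shows.

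The next theorem concerns the regression error itself and determines the logarithm.

**Theorem 3 (Sharpness for every profile).** *For each $C_0\ge1$ there is $c>0$ with the following property. Let $K,P,\delta$ satisfy $D(\delta)\ge1/c$, let $\rho\in(0,1/2]$, and suppose that*
$$d<cD(\delta)\qquad\text{or}\qquad md<c\Lambda_\emptyset .$$
*Then there are an $n\times n$ kernel matrix $K'$, a distribution $P'$ and a target with $\|f^*\|_{\mathbb H}=1$ such that:*

1. *their profiles satisfy $D'(t)\le D(t)$ and $M'_\emptyset(t)\le M_\emptyset(t)$ for all $t>0$;*
2. *with noiseless responses and $\lambda=\delta$, we have $\mathbb P\big(\|\hat f_S-\hat f_n\|_n^2>C_0\delta\big)>\rho$.*

**Remark.** For noiseless responses and $\|f^*\|_{\mathbb H}=1$, Theorem 1(a) with $B=\emptyset$ bounds the error by $16\delta$. Hence, among conditions expressed through upper bounds on $D(\cdot)$ and $M_\emptyset(\cdot)$, the density condition in (5) is optimal up to a constant for every $\rho$. The dimension condition is optimal when $\log^2(1/\rho)\lesssim D(\delta)$.

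## 4 Examples

Forming $KS$ takes $O(nmd)$ kernel evaluations, and the remaining work is $O(nd^2)$ for $d\le n$. The examples show how far the first cost can fall.

### 4.1 A polynomial gap from K-satisfiability

Fix an integer $r\ge1$ and let $k\ge3$ grow. Set $n=k^{r+3}$ and $\delta=k^{-r-2}$, and let $P$ be uniform. Take $K$ block diagonal, as follows.

- For each $l\in[r]$, *family $l$* consists of $nk^{-l}$ blocks of size one, each with entry $k^{l-r}$.
- The remaining indices, at least $n/2$ of them, form $k^2$ all-ones blocks of equal size.

All entries of $K$ lie in $[0,1]$. The singletons have eigenvalues at most $1/n<\delta$ in $A$. Direct computation gives
$$d_\delta=k^2,\qquad D(\delta)\le(r+1)k^2,\qquad M\ge n/(k+1).$$
The set $B$ of singletons is $\frac12$-dispensable, and $M_B(\delta)\le2k^2$. For fixed $r$ and $\rho$, both parts of Theorem 1 therefore apply with
$$d=O(k^2),\qquad md=O(k^2\log k).$$

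In contrast, the probability of K-satisfiability with any fixed constant tends to zero, uniformly over $md<k^{r+3/2}$. If $md<k^2$, then $S$ has rank below $d_\delta$ and the first inequality fails.

Otherwise choose $l\in[r]$ with $k^{l+1/2}\le md<k^{l+3/2}$. Family $l$ is sampled with probability at least $1-e^{-\sqrt k}$. The first index $i$ drawn from it is drawn again with probability at most $md/n\le k^{-3/2}$. If it is drawn exactly once, then
$$\|S^TU_2\Sigma_2^{1/2}\|^2\ge A_{ii}\,|S^Te_i|^2=\frac{k^{l-r}}{md}>\sqrt k\,\delta ,$$
and the second inequality fails for large $k$.

For $r$ large, the two densities are $O(n^\epsilon)$ and at least $n^{1-\epsilon}$, respectively. So no sharpening of (2) that concludes K-satisfiability can imply Theorem 1.

### 4.2 Densities without logarithmic oversampling

Suppose that $M_B(t)\le M_*(\delta/t)^\alpha$ for all $t\ge\delta$ and some $\alpha>0$. Since $x^{-\alpha}\log x\le1/(e\alpha)$,
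$$\Lambda_B\le M_*\Big(\frac1{e\alpha}+\log\frac1\rho\Big).$$
For fixed $\alpha,\kappa,\rho$, it is enough that $d$ and $md$ exceed constant multiples of $1+D(\delta)$ and $M_*$. Every logarithm in (2) disappears. For example, uniform sampling with $K_{ii}\le1$ always gives $M_\emptyset(t)\le1/t$.

## 5 Conclusion and future work

An accumulated sketch needs a number of columns proportional to the statistical dimension. Its density need only reflect the incoherence of the points that cannot be dispensed with, weighted by a logarithm that depends on the scale.

Three questions remain. We have not shown that $\log^2(1/\rho)$ in the dimension condition is necessary. Our converse for individual instances concerns injectivity, and the regression error on a particular instance may be small without it. Finally, we give no procedure for estimating $\min_B\Lambda_B$, which would allow $m$ to be chosen from the data.

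## Appendix A: An estimate for vectors of low degree

At our densities, the Gram error of the sketch need not be small in operator norm. It is nevertheless small on random vectors that depend on the sketch through a polynomial of low degree.

Let $\omega_1,\dots,\omega_{d'}$ be independent random elements with finitely many values. Each $\omega_j$ determines vectors $y_a\in\mathbb R^n$ for $a\in I_j$, where the $I_j$ are fixed disjoint finite sets. Write $j(a)=j$ for $a\in I_j$. Let $r_a$ be independent uniform signs, independent of $\omega$. Let $Z$ have columns $\sum_{a\in I_j}r_ay_a$, and put $\Gamma_j=\sum_{a\in I_j}y_ay_a^T$.

Let $\mathcal P_q$ be the span of the functions $g((\omega_j)_{j\in J})\prod_{a\in F}r_a$ with $|J|\le q$ and $|F|\le q$. Then $\mathcal P_q\mathcal P_{q'}\subset\mathcal P_{q+q'}$, and the entries of $Z$ lie in $\mathcal P_1$. For random vectors write $\langle f,g\rangle=\mathbb Ef^Tg$ and $\|f\|_2^2=\langle f,f\rangle$.

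**Lemma 1.** *Suppose that $\|\Gamma_j\|\le\beta$ and $\operatorname{tr}\Gamma_j\le\tau$ always, and that $\sum_j\mathbb E\Gamma_j\preceq I$. Let $\Pi$ be a fixed orthogonal projection on $\mathbb R^{d'}$, and put $X=Z\Pi Z^T-\mathbb EZ\Pi Z^T$. If $Q\ge2$ is an integer and $\theta:=\tau+Q\beta\le1$, then*
$$\|Xf\|_2\le13\sqrt\theta\,\|f\|_2\qquad\text{for all }f\in\mathcal P_{Q-2}^n .$$

*Proof.* The matrix $X$ is symmetric and maps $\mathcal P_{Q-2}^n$ into $\mathcal P_Q^n$. The norm of a symmetric bilinear form equals that of its quadratic form. So it suffices to show $|\langle f,Xf\rangle|\le13\sqrt\theta$ for $f\in\mathcal P_Q^n$ with $\|f\|_2=1$. Put $\Gamma=\sum_j\Pi_{jj}\Gamma_j$, so that $\mathbb EZ\Pi Z^T=\mathbb E\Gamma\preceq I$.

*The sampled vectors.* Let $V_j=\Pi_{jj}(\Gamma_j-\mathbb E\Gamma_j)$. Then $\|V_j\|\le\beta$ and $\sum_j\mathbb EV_j^2\preceq\beta I$. Let $\mathbb E_j$ average over $\omega_j$, and put $f_j=f-\mathbb E_jf$. The Hoeffding decomposition of $f$ in $\omega$ has only terms of order at most $Q$, so $\sum_j\|f_j\|_2^2\le Q$. Since $V_j$ is centered and independent of $\mathbb E_jf$,
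$$\langle f,V_jf\rangle=2\langle f_j,V_j\mathbb E_jf\rangle+\langle f_j,V_jf_j\rangle .$$
Independence and Jensen's inequality give $\sum_j\|V_j\mathbb E_jf\|_2^2\le\sum_j\langle f,(\mathbb EV_j^2)f\rangle\le\beta$. By Cauchy–Schwarz,
$$|\langle f,(\Gamma-\mathbb E\Gamma)f\rangle|\le2\sqrt{Q\beta}+Q\beta\le3\sqrt\theta. \tag{8}$$

*The signs.* Fix $\omega$ for now, so that inner products average over signs only. Let $c_a$ be the linear operator that deletes $r_a$ from a multilinear monomial containing it and sends every other monomial to zero. Multiplication by $r_a$ equals $c_a+c_a^*$. We have $c_ac_b^*=c_b^*c_a$ for $a\ne b$, and $c_ac_a^*=I-c_a^*c_a$. Hence
$$\langle c_a^*u,c_b^*v\rangle=\langle c_bu,c_av\rangle+\mathbf 1_{a=b}\big(\langle u,v\rangle-2\langle c_au,c_av\rangle\big). \tag{9}$$
Moreover $\sum_a\|c_au\|_2^2\le Q\|u\|_2^2$ when $u$ has degree at most $Q$ in the signs. Split $Z^Tf=Z_-f+Z_+f$, where
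$$(Z_-f)_j=\sum_{a\in I_j}y_a^Tc_af,\qquad (Z_+f)_j=\sum_{a\in I_j}y_a^Tc_a^*f .$$

To bound the first part, let $g=Z_-f$ and $u_{ij}=\sum_{b\in I_j}y_b\,c_bg_i$. The adjoint is $Z_-^*g=\sum_ay_a\,c_a^*g_{j(a)}$. By (9),
$$\|Z_-^*g\|_2^2\le\tau\|g\|_2^2+\sum_{i,j}\langle u_{ij},u_{ji}\rangle .$$
The last sum is at most
$$\sum_{i,j}\|u_{ij}\|_2^2\le\beta\sum_{i,b}\|c_bg_i\|_2^2\le Q\beta\|g\|_2^2 .$$
Since $\|g\|_2^2=\langle f,Z_-^*g\rangle$, we obtain
$$\|Z_-f\|_2^2\le\theta\|f\|_2^2. \tag{10}$$

For the second part, put $F_j=\sum_{b\in I_j}(c_bf)y_b^T$. Then $\|F_j\|_F^2\le\beta\sum_{b\in I_j}|c_bf|^2$. Applying (9) again,
$$\|\Pi Z_+f\|_2^2=\langle f,\Gamma f\rangle-2\sum_a\Pi_{j(a)j(a)}\|y_a^Tc_af\|_2^2+\mathbb E\sum_{i,j}\Pi_{ij}\operatorname{tr}(F_iF_j).$$
Because $\|\Pi\|\le1$, we have $|\sum_{i,j}\Pi_{ij}\operatorname{tr}(F_iF_j)|\le\sum_j\|F_j\|_F^2$. Therefore
$$\big|\,\|\Pi Z_+f\|_2^2-\langle f,\Gamma f\rangle\big|\le3Q\beta\|f\|_2^2. \tag{11}$$

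*Conclusion.* Average (10) and (11) over $\omega$. Together with (8), they give $\|\Pi Z_+f\|_2^2\le7$ and
$$\big|\,\|\Pi Z^Tf\|_2^2-\|\Pi Z_+f\|_2^2\big|\le2\sqrt{7\theta}+\theta\le7\sqrt\theta .$$
Adding this to the errors in (8) and (11) gives $13\sqrt\theta$. ∎

## Appendix B: Proof of Theorem 1

Let $V=\operatorname{range}(A^{1/2}S)$. The main task is to prove that, under (5), each fixed $w\in\mathbb R^n$ satisfies
$$\min_{v\in V}\|w-v\|_{A+\delta}\le\frac{8\delta}\kappa\,\|w\|_{(A+\delta)^{-1}} \tag{12}$$
with probability at least $1-\rho$.

Write $D=D(\delta)$ and $A_0=\sum_{i\notin B}\phi_i\phi_i^T$, and set
$$t_k=2^k\delta,\qquad G_k=(A+t_k)^{-1},\qquad L=\lceil\log_2(1/\rho)\rceil+2,$$
$$h=\min\{k\ge0:2^{k+L}\ge D(t_k)\},\qquad \eta=2^{-9},$$
$$s=\lceil m/2\rceil,\qquad d'=\lceil d/16\rceil,\qquad \nu_k=\frac{M_B(t_k)}{sd'}.$$
Note that $3\le L\lesssim\log(1/\rho)$ and $sd'\ge md/32$. We will need
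$$(k+L)M_B(t_k)\lesssim\Lambda_B\quad(0\le k\le h),\qquad (h+L)\sqrt{(h+1)D}\lesssim D+L^2. \tag{13}$$

For $k=0$ or $k<h$, we have $\min\{t_k/\delta,1+D(t_k)\}=2^k$, which gives the first bound. The case $k=h\ge1$ follows from $k=h-1$ by monotonicity. The second bound is immediate if $h=0$. If $h\ge1$, then $2^{h-1+L}<D$, so $(h+L)^{3/2}\lesssim\sqrt D$.

### B.1 Selecting columns

Let $\pi=1-P(B)\ge\frac12$. After multiplication by $\sqrt{\pi md/(sd')}\le\sqrt{32}$, a column of $A^{1/2}S$ has the form
$$\sum_{l=1}^mr_l\xi_l,\qquad \xi_l=\sqrt{\frac{\pi}{sd'p_{J_l}}}\;\phi_{J_l}.$$
With probability at least $\frac12$, at least $s$ of its indices lie outside $B$. In that case, call the first $s$ corresponding vectors the *core*. Call the signed sum $b$ of all the other vectors the *remainder*.

Averaging over the signs gives
$$\mathbb E\big[\|b\|_{G_0}^2\mathbf 1_{\text{core exists}}\big]\le \frac{m\pi D}{sd'}\le\frac{2D}{d'}.$$
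By Markov's inequality, with probability at least $\frac14$,
$$\text{the core exists and }\|b\|_{G_0}^2\le8D/d'. \tag{14}$$

Condition on which positions have indices in $B$, and on the remainder. The core indices are then i.i.d. with law $P(\cdot\mid B^c)$, and their signs are still independent and uniform. A core vector satisfies $\mathbb E\xi\xi^T=A_0/(sd')$ and $\|\xi\|_{G_k}^2\le\nu_k$.

Let $\Omega=\sum_{\text{core}}\xi\xi^T$. Call the core *regular* if
$$\operatorname{tr}(G_0\Omega)\le\nu_0+\frac{4D}{d'},\qquad \|G_k^{1/2}\Omega G_k^{1/2}\|\le2\nu_k+\frac{2\sqrt{(h+1)D}}{d'}\quad(0\le k\le h). \tag{15}$$
We claim that, given the value of any one core vector, the core is regular with probability at least $\frac12$. For sums over the other $s-1$ vectors,
$$\mathbb E\sum_l\|\xi_l\|_{G_0}^2\le\frac D{d'},\qquad \mathbb E\sum_{k\le h}\sum_{l\ne l'}(\xi_l^TG_k\xi_{l'})^2\le\sum_{k\le h}\frac{\operatorname{tr}\big((G_kA_0)^2\big)}{d'^2}\le\frac{(h+1)D}{d'^2}.$$
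With probability at least $\frac12$, neither sum exceeds four times its bound. Separating the diagonal from the off-diagonal part then shows that each Gram matrix $(\xi_l^TG_k\xi_{l'})$ has norm at most $\nu_k+2\sqrt{(h+1)D}/d'$. Restoring the omitted vector adds at most $\nu_0$ to the trace in (15) and at most $\nu_k$ to the norm. This proves the claim.

Define the deterministic matrix $T=d'\,\mathbb E[\Omega\mid\text{regular}]$. Applying the claim to each summand of $\Omega$ gives $\frac12A_0\preceq T\preceq2A_0$. Since $B$ is dispensable,
$$T\preceq2A,\qquad T+t\succeq\frac\kappa2(A+t)\quad\text{for all }t\ge\delta. \tag{16}$$

Each column independently satisfies both (14) and (15) with probability at least $\frac18$. By Chernoff's inequality, at least $d'$ columns do so, except with probability $e^{-d/64}\le\rho/2$. Keep the first $d'$ of them.

From now on, condition on which columns are kept, on their core positions, and on their remainders. The rescaled kept columns form a matrix $Z+R$, where $R$ contains the remainders and is now fixed. The columns of $Z$ are signed sums of independent cores, each conditioned to be regular. Regularity does not involve the signs, so these remain independent and uniform. Each column of $Z$ has second moment $T/d'$.

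### B.2 Removing the remainders

Put $W_k=(T+t_k)^{-1/2}$. By (16), $W_k^2\preceq(2/\kappa)G_k$. Thus (14) gives $\|W_0R\|_F^2\le16D/\kappa$.

Let $\Pi$ project onto the orthogonal complement of those right singular vectors of $W_0R$ whose singular values exceed $\eta$. There are at most $16D/(\kappa\eta^2)\le d'/2$ such vectors when $C$ is large. Therefore
$$\gamma:=\operatorname{tr}\Pi/d'\in[\tfrac12,1],\qquad \|W_kR\Pi\|\le\eta\quad\text{for all }k\ge0 .$$
Define
$$\widehat T=\gamma^{-1}(Z+R)\Pi Z^T,\qquad X_k=W_k(Z\Pi Z^T-\gamma T)W_k .$$
The range of $\widehat T$ lies in $V$, the matrix $X_k$ is centered, and
$$\Delta_k:=W_k(\widehat T-T)W_k=\gamma^{-1}\big(X_k+(W_kR\Pi)(\Pi Z^TW_k)\big). \tag{17}$$

For $k\le h$, apply Lemma 1 to $W_kZ$, with the cores as the $\omega_j$ and $Q=2(k+L+2)$. We have $W_kTW_k\preceq I$, and by (15) we may take
$$\tau=\frac2\kappa\Big(\nu_0+\frac{4D}{d'}\Big),\qquad \beta=\frac4\kappa\Big(\nu_k+\frac{\sqrt{(h+1)D}}{d'}\Big).$$
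By (5) and (13), $\tau+Q\beta\lesssim1/C$. Choose $C$ so large that $13\sqrt{\tau+Q\beta}\le\eta$. Then, for $k\le h$ and $f\in\mathcal P_{2(k+L+1)}^n$,
$$\|X_kf\|_2\le\eta\|f\|_2,\qquad \|\Delta_kf\|_2\le6\eta\|f\|_2. \tag{18}$$
The second bound follows from (17), because
$$\|\Pi Z^TW_kf\|_2^2=\langle f,(X_k+\gamma W_kTW_k)f\rangle\le(1+\eta)\|f\|_2^2 .$$

### B.3 An operator bound from scale $t_h$ upward

By (16) and monotonicity of eigenvalues, $\operatorname{tr}(W_hTW_h)\le2D(t_h)$. For fixed vectors, $\mathbb E|\sum_a r_ay_a|^4\le3(\sum_a|y_a|^2)^2$. Independence of the columns and $\tau\le1$ now give
$$\mathbb E\|X_h\|_F^2\le\mathbb E\|W_hZ\|_F^4\le4D(t_h)^2+6D(t_h)\le10\cdot4^{h+L}.$$
The columns of $X_h^l$ lie in $\mathcal P_{2l}^n$. So we may apply (18) a total of $h+L$ times to the columns of $X_h$. Markov's inequality yields
$$\mathbb P\big(\|X_h\|>\tfrac1{32}\big)\le32^{2(h+L+1)}\,\mathbb E\|X_h^{h+L+1}\|_F^2\le10240\,(4096\eta^2)^{h+L}\le2^{-L}.$$
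The last step uses $4096\eta^2=2^{-6}$ and $L\ge3$.

On the event $\|X_h\|\le\frac1{32}$, identity (17) gives $\|\Delta_h\|\le2(\frac1{32}+2\eta)\le\frac18$. For $k\ge h$, the matrix $W_kW_h^{-1}$ is a symmetric contraction. Thus, on the same event,
$$\|\Delta_k\|\le\tfrac18\qquad\text{for all }k\ge h. \tag{19}$$

### B.4 Correcting the residual

Let $E_k$ be the spectral projection of $T$ onto eigenvalues above $t_k$, and let $T^+$ be the pseudoinverse. Define
$$w_0=w,\qquad w_{k+1}=(T-\widehat T)T^+E_kw_k,\qquad u_k=W_kw_k .$$
Then
$$w_k=(I-E_k)w_k+w_{k+1}+\widehat TT^+E_kw_k,$$
and the last term belongs to $V$. Also $w_{k+1}=0$ once $t_k\ge\|T\|$. Summing over $k$ shows that $w-\sum_k(I-E_k)w_k\in V$. On the range of $I-E_k$ we have $T\preceq t_kI$, so
$$\min_{v\in V}\|w-v\|_{T+\delta}\le\sum_{k\ge0}2t_k|u_k|. \tag{20}$$

The recursion reads $u_{k+1}=\Phi_ku_k$, where
$$\Phi_k=-(W_{k+1}W_k^{-1})\,\Delta_k\,\big((T+t_k)T^+E_k\big).$$
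The outer factors are deterministic, with norms at most $1$ and $2$. The entries of $\Phi_k$ lie in $\mathcal P_2$, so $u_k\in\mathcal P_{2k}^n$. By (18) and $12\eta\le\frac1{16}$,
$$\|\Phi_jf\|_2\le\tfrac1{16}\|f\|_2\qquad(j\le h,\ f\in\mathcal P_{2(j+L+1)}^n). \tag{21}$$

To obtain tail bounds, fix $1\le k\le h$ and put $q=\lceil L/k\rceil$. For $j<k$, the tensor $u_{j+1}^{\otimes q}$ is obtained from $u_j^{\otimes q}$ by applying $\Phi_j$ to one factor at a time. Every intermediate tensor has entries in $\mathcal P_{2q(j+1)}$, and
$$q(j+1)\le(L/k+1)(j+1)\le L+j+1 .$$
We can therefore apply (21) to each fiber, with the other tensor indices fixed, and sum the squares. After $qk$ applications,
$$\mathbb E|u_k|^{2q}=\|u_k^{\otimes q}\|_2^2\le16^{-2qk}|u_0|^{2q}.$$
Since $qk\ge\max\{k,L\}$, Markov's inequality gives
$$\mathbb P\big(|u_k|>4^{-k}|u_0|\big)\le4^{-2qk}\le4^{-k-L}.$$

Except with probability $4^{-L}$, we thus have $|u_k|\le4^{-k}|u_0|$ for all $k\le h$. On the event (19), $\|\Phi_k\|\le\frac14$ for $k\ge h$, so this bound extends to every $k$. The right side of (20) is then at most $4\delta|u_0|$.

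By (16), replacing $T$ with $A$ costs a factor $\sqrt{2/\kappa}$ on each side. This proves (12). Including the selection of columns, the failure probability is at most $\rho/2+2^{-L}+4^{-L}\le\rho$.

### B.5 From the range to the estimator

*Part (a).* Identify $f=n^{-1/2}\sum_i\alpha_i\mathcal K(\cdot,x_i)$ with $v=A^{1/2}\alpha$. Then $\|f\|_{\mathbb H}=|v|$ and $\|f\|_n=\|v\|_A$. With $y=Y/\sqrt n$, the objective (1) becomes
$$|y-A^{1/2}v|^2+\lambda|v|^2=\|v-w\|_{A+\lambda}^2+\text{const},\qquad w=(A+\lambda)^{-1}A^{1/2}y .$$
So $\hat f_n$ corresponds to $w$, and the left side of (6) equals $\min_{v\in V}\|w-v\|_{A+\lambda}^2$. Since $A+\lambda\preceq(\lambda/\delta)(A+\delta)$, inequality (12) bounds this by
$$(8/\kappa)^2\lambda\delta\,\|w\|_{(A+\delta)^{-1}}^2=(8/\kappa)^2\mathcal E .$$

*Part (b).* Run the proof with $\rho'=\rho/(1+D)$ in place of $\rho$. After enlarging $C$, condition (5) holds for $\rho'$, by (4) and $\log^2(1+D)\le D$. Now $h=0$. The only events required are the selection of columns and $\|X_0\|\le\frac1{32}$, and neither depends on $w$. Hence (12) holds for all $w$, and (6) holds for all $Y$ and $\lambda\ge\delta$.

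On these events, every unit vector $u$ satisfies
$$|(Z+R)^TW_0u|^2\ge\tfrac12|\Pi Z^TW_0u|^2-\eta^2\ge\tfrac14u^TW_0TW_0u-\tfrac1{64}-\eta^2 .$$
Adding $\delta|W_0u|^2$ shows that $(Z+R)(Z+R)^T+\delta\succeq\frac15(T+\delta)$. We also have $(Z+R)(Z+R)^T\preceq32A^{1/2}SS^TA^{1/2}$. Together with (16), this gives $(\kappa/320)$-injectivity.

Finally, let $P_V$ be the orthogonal projection onto $V$. Put $A_S=A^{1/2}P_VA^{1/2}$ and $\Xi=A-A_S\succeq0$. Applying (12) to $w=A^{1/2}\alpha$ gives
$$\alpha^T\Xi\alpha=\operatorname{dist}(w,V)^2\le(8/\kappa)^2\delta\,\alpha^TH_\delta\alpha .$$
Thus $\Xi^2\preceq\|\Xi\|\,\Xi\preceq(8/\kappa)^4\delta^2H_\delta$.

The two vectors of fitted values, divided by $\sqrt n$, are $A(A+\lambda)^{-1}y$ and $A_S(A_S+\lambda)^{-1}y$. By the resolvent identity, their difference is $\lambda(A_S+\lambda)^{-1}\Xi(A+\lambda)^{-1}y$. Therefore
$$\|\hat f_S-\hat f_n\|_n^2\le|\Xi(A+\lambda)^{-1}y|^2\le(8/\kappa)^4(\delta/\lambda)\,\mathcal E .$$
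This is (7). ∎

## Appendix C: Proof of Theorem 2

Put $N=md$, $b=256/\kappa$ and $G=(A+\delta)^{-1}$. Define
$$B=\{i:\ell_i(\delta)/p_i>bN\}.$$
Then $M_B(\delta)\le bN$ and $P(B)\le D(\delta)/(bN)\le\frac12$. It remains to prove that, for every unit vector $u$,
$$\zeta:=u^TG^{1/2}\Big(\sum_{i\notin B}\phi_i\phi_i^T+\delta\Big)G^{1/2}u\ge\frac\kappa{64}.$$

Number the sampled indices $J_1,\dots,J_N$, and let $y_a=G^{1/2}\phi_{J_a}/\sqrt{Np_{J_a}}$. These vectors are independent, with $\mathbb Ey_ay_a^T\preceq I/N$. Moreover $J_a\in B$ exactly when $|y_a|^2>b$.

We perturb $u$ so that it is nearly orthogonal to the sampled outliers. Define
$$g_a=\mathbf 1_{J_a\in B}\,\frac{y_ay_a^T}{|y_a|^2}\,u,\qquad g=\sum_ag_a .$$
The projection in this formula has expectation at most $I/(bN)$ in the semidefinite order. So $\mathbb E|g_a|^2$ and $|\mathbb Eg_a|$ are at most $1/(bN)$. By independence, $\mathbb E|g|^2$ and $\mathbb E|g-g_a|^2$ are at most $1/b+1/b^2\le2/b$. Furthermore,
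$$y_a^T(u-g)=\mathbf 1_{J_a\notin B}\,y_a^Tu-y_a^T(g-g_a),$$
and $g-g_a$ is independent of $y_a$.

Consider the nonnegative variable
$$F=(u-g)^TG^{1/2}\big(A^{1/2}SS^TA^{1/2}+\delta\big)G^{1/2}(u-g).$$
The vector $g$ does not depend on the signs. Averaging over them first and using $\delta G\preceq I$, we get
$$\mathbb EF=\sum_a\mathbb E\big(y_a^T(u-g)\big)^2+\delta\,\mathbb E\|u-g\|_G^2\le2\zeta+8/b .$$
With probability at least $\frac12-8/b\ge\frac14$, the sketch is $\kappa$-injective and $|g|\le\frac12$. On that event $F\ge\kappa/4$. Hence $\kappa/16\le2\zeta+\kappa/32$, which gives $\zeta\ge\kappa/64$. ∎

## Appendix D: Proof of Theorem 3

Write $M(t)=M_\emptyset(t)$ and $\Lambda=\Lambda_\emptyset$, and let $b=16C_0$. Note that $M(t)\ge D(t)$. By Section 2.1, each $F\in\{D,M\}$ satisfies
$$F(s)\ge F(t)\min\{1,t/s\}\qquad(s,t>0). \tag{22}$$

*The instances.* Given $t\ge\delta$ and an integer $1\le j\le D(t)/2$, let $K'/n$ be diagonal, with $j$ entries equal to $t$ followed by zeros. Put $p'_i=1/M(t)$ for $i\le j$. Spread the remaining mass, which is at least $\frac12$, over the other indices. By (22),
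$$D'(s)=\frac{jt}{t+s}\le D(s),\qquad M'_\emptyset(s)=\frac{M(t)\,t}{t+s}\le M(s).$$
In the coordinates of Section B.5, a unit vector $w^*\in\mathbb R^j$ is a target of norm one. With $\lambda=\delta$, the estimator $\hat f_n$ corresponds to $tw^*/(t+\delta)$. Since $V\subset\mathbb R^j$,
$$\|\hat f_S-\hat f_n\|_n^2\ge\frac t4\operatorname{dist}(w^*,V)^2. \tag{23}$$

*Too few columns.* Take $t=b\delta$ and $j=\lfloor D(t)/2\rfloor$. By (22), $D(t)\ge D(\delta)/b$. So $d<cD(\delta)$ implies $d<j/4$ when $c$ is small.

For $w^*$ uniform on the unit sphere and independent of $S$, we have $\mathbb E|P_Vw^*|^2\le d/j<\frac14$. By Markov's inequality and averaging, some fixed $w^*$ has $\operatorname{dist}(w^*,V)^2\ge\frac12$ with probability above $\frac12\ge\rho$. On that event, (23) is at least $t/8>C_0\delta$.

*Too few samples.* We first choose $t$ and $j$ such that
$$2\le j\le\min\Big\{\frac{D(t)}2,\frac t{b\delta}\Big\},\qquad \frac{M(t)}2\log\frac j{2\rho}\ge c\Lambda. \tag{24}$$
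Pick $t_0\ge\delta$ with $M(t_0)\log(x/\rho)\ge\Lambda/2$, where $x=\min\{t_0/\delta,1+D(t_0)\}$.

- If $x\ge16b^2$, take $t=t_0$ and $j=\lfloor x/b\rfloor$. Then $j/2\ge\sqrt x$, and (24) holds for $c\le\frac18$.
- If $x<16b^2$, then $\Lambda\le2M(\delta)\log(16b^2/\rho)$. Take $t=2b\delta$ and $j=2$. By (22), $D(t)\ge D(\delta)/(2b)$ and $M(t)\ge M(\delta)/(2b)$. Since $D(\delta)\ge1/c$ and $\rho\le\frac12$, (24) holds when $c$ is small in terms of $b$.

Let $w^*=j^{-1/2}(1,\dots,1)$, and let $U$ count the indices in $[j]$ that are never drawn. If $U>0$, then (23) is at least $t/(4j)\ge b\delta/4>C_0\delta$.

Put $p=1/M(t)\le\frac14$. If $md<c\Lambda$, then (24) gives
$$\mu:=\mathbb EU=j(1-p)^{md}\ge je^{-2pmd}>2\rho .$$
Since $1-2p\le(1-p)^2$, we have $\mathbb EU^2\le\mu+\mu^2$. The second moment inequality yields $\mathbb P(U>0)\ge\mu/(1+\mu)>\rho$. ∎
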